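# Universal rational Krylov spaces and a rank dichotomy for random walks in the quarter plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium distribution of a random walk in the quarter plane, restarted on the vertical axis at a small rate $\eta$, solves a multiterm linear matrix equation with semi-infinite quasi-Toeplitz coefficients. We study its numerical rank for walks with bounded jumps, nonpositive horizontal drift, and arbitrary homogeneous rules along the boundary.

Suppose that no two interior steps point in opposite directions along a line other than the axes. Then the rank at accuracy $\varepsilon$ is $O(\log\frac1\eta\log\frac1{\varepsilon\eta})$, with a constant depending only on the size of the jumps. This order is optimal, and a single rational Krylov space attains it for all such walks. For every other set of steps, the worst-case rank is at least of order $\eta^{-1/2}$.

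The proof rests on an analogue, for infinitely many phases, of the Karpelevich restriction on the eigenvalues of stochastic matrices. For walks of the first kind restarted at the origin, it also gives a solver that reaches accuracy $\eta$ in $O(\log^7\frac1\eta)$ operations.

## 1. Introduction

This paper deals with the semi-infinite matrix equation

$$
(1+\eta)X-\mathcal P(X)=\eta\,e_0\nu^T,\qquad \mathcal P(X)=\sum_i F_iXG_i. \tag{1}
$$

Here $F_i,G_i$ are banded quasi-Toeplitz matrices, and $\mathcal P$ advances a distribution on $\mathbb N^2$ by one step of a random walk. The row index $n$ is called the *level* and the column index $j$ the *phase*. The solution $X$ is the equilibrium of the walk when it is restarted at rate $\eta$ on level $0$, with phase distribution $\nu$. If the walk is ergodic, $X$ tends to its stationary distribution as $\eta\to0$.

The jumps are bounded by $d$ in each coordinate. Away from the boundary they follow a fixed *bulk law*, with mean $(\mu_1,\mu_2)$. In the two boundary strips of width $d$, we only require translation invariance along the strip. We assume $\mu_1\le0$. Every irreducible recurrent walk satisfies this, after exchanging the coordinates if necessary.

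For Sylvester and Stein equations with quasi-Toeplitz coefficients, Robol [19] showed that ADI and rational Krylov methods can be run directly in infinite dimension. His convergence bound in $\ell^\infty$, the norm suited to Markov chains, encloses the coefficients in discs, and it deteriorates as the walk approaches criticality. In his experiment on a tandem queue, however, the rational Krylov method converges much faster than that bound.

This raises two questions. Which walks admit small rational Krylov spaces? Can the poles be chosen without knowing the transition probabilities? We answer both for the full equation (1).

Let $\|X\|_\Sigma=\sum_{n,j}|X_{nj}|$, and let $\operatorname{rank}_\varepsilon X$ be the least rank of a matrix within $\varepsilon$ of $X$ in this norm. Truncation gives $\operatorname{rank}_\varepsilon X=O(d\eta^{-1}\log\frac1\varepsilon)$. We call two steps $v,w$ an *opposite pair* if $w=-cv$ with $c>0$ and $v_1v_2\ne0$. The letter $C$ always denotes an absolute constant.

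**Theorem 1.1.** *Let $\mathcal S\subseteq\{-d,\dots,d\}^2$ and $0<\varepsilon,\eta\le\frac12$. Consider all walks whose bulk law is supported in $\mathcal S$ and has $\mu_1\le0$, with any boundary rules and any $\nu$.*

*(a) If $\mathcal S$ contains no opposite pair, then all of them satisfy*

$$
\operatorname{rank}_\varepsilon X\le(2d)^C\log\frac1\eta\,\log\frac1{\varepsilon\eta}.
$$

*The approximation is obtained by projection on a rational Krylov space that depends only on $d,\varepsilon,\eta$.*

*(b) If $\mathcal S$ contains an opposite pair, then one of them satisfies $\operatorname{rank}_{1/2}X\ge1/(8d\sqrt\eta)$.*

*(c) For the simple random walk restarted at the origin, and $\varepsilon\le\eta\le\frac14$,*

$$
\operatorname{rank}_\varepsilon X\ge\frac1{16\pi^2}\log\frac1\eta\,\log\frac1{\varepsilon\eta}-1 .
$$

Part (a) requires no irreducibility, no stability, and no lower bound on any transition probability. It covers tandem queues, coupled processors and fork-join queues, also with bounded batch arrivals. When opposite pairs are present, we prove the same bound up to a power of an explicit index $\kappa$, which measures how strongly they dominate the other steps (Theorem 4.2).

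The main tool is a resolvent estimate in $\ell^\infty$ (Theorem 3.2). For $\mu_1\le0$ and finite $\kappa$, it has three further consequences, with constants polynomial in $d$ and $\kappa$.

- If the level changes by at most one per step, the same poles give ADI a polylogarithmic step count in $\ell^\infty$. This applies to the Stein equation obtained by linearizing the discounted quadratic equation at its solution (Corollary 4.3).
- For restarts at the origin, (1) can be solved to accuracy $\eta$ in $O(\log^7\frac1\eta)$ operations (Theorem 4.4).
- For an ergodic walk, the rank of the stationary distribution and the cost of computing it are polylogarithmic in the mixing time (Corollary 4.6).

### 1.1. Related work

Quasi-Toeplitz arithmetic for these walks was introduced in [4] and developed in [5, 7, 19]. It stores the non-negligible coefficients of a symbol and a correction of finite support. Its cost therefore grows with the length over which these decay.

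For equations with two terms, rank bounds follow from Zolotarev numbers [2]. Bini, Massei and Robol [6] used this approach for cyclic reduction, with bounds that involve the eigenvalues and eigenvectors of the problem at hand. For general positive definite multiterm equations, Kressner and Uschmajew [16] obtain algebraic decay, with an exponent that tends to zero as the condition number grows.

Exact solutions are known for special walks. The boundary value method [11] treats small steps, and [12] outlines a programme for large ones. The compensation approach [1] produces series of product forms. Under mild conditions, such series exist only if there are no steps to the north, north-east or east [8].

Karpelevich [15], after Dmitriev and Dynkin [9], determined the region containing the eigenvalues of stochastic matrices of a given size. It touches the unit circle only at roots of unity of bounded order, and it exhausts the open disc as the size grows. Theorem 3.2 shows that a region of this type survives for our infinite matrices.

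As in [9], we start from an entry of maximal modulus. The geometric clustering of poles goes back to Newman [18]; see also [14]. The solver combines residual minimization, as in [17], with cyclic reduction [3].

## 2. Matrix equations of random walks in the quarter plane

### 2.1. Preliminaries and notation

Indices start from $0$. A walk is given by probability laws $p^{(i,k)}$ on $\{-d,\dots,d\}^2$, for $0\le i,k\le d$. At the state $(n,j)$ it takes a step with law $p^{(\min(n,d),\min(j,d))}$, and steps leaving $\mathbb N^2$ have probability zero. The bulk law is $p=p^{(d,d)}$, so $\mu_1=\sum_up_uu_1$.

Let $A^{(i)}_a$ be the matrix whose $(j,j+b)$ entry is $p^{(i,\min(j,d))}_{(a,b)}$. Let $Z_a$ be the shift $e_n\mapsto e_{n+a}$, where $e_n=0$ for $n<0$, and put $Z=Z_1$. With $\Pi_i=e_ie_i^T$ for $i<d$ and $\Pi_d=I-\sum_{i<d}\Pi_i$, we have

$$
\mathcal P(X)=\sum_{i=0}^d\sum_{a=-d}^dZ_a\Pi_i\,X\,A^{(i)}_a. \tag{2}
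$$

We write $\mathcal L(X)=(1+\eta)X-\mathcal P(X)$ and $A_a=A^{(d)}_a$, and set

$$
A^{(i)}(z)=\sum_az^aA^{(i)}_a,\qquad\varphi(z)=(1+\eta)I-A^{(d)}(z).
$$

The norm $\|\cdot\|_\infty$ of a matrix is the supremum of its absolute row sums. The Wiener norm $\|\cdot\|_{\mathcal W}$ of a power series is the sum of the moduli of its coefficients. We denote by $\langle t\rangle$ the distance from $t$ to $2\pi\mathbb Z$, so that

$$
|e^{\sigma+it}-1|\ge\tfrac12\langle t\rangle\qquad(\sigma\ge0). \tag{3}
$$

**Definition 2.1.** Let $\kappa\ge1$. A walk is *$\kappa$-admissible* if $\mu_1\le0$ and every opposite pair $v,w$ satisfies

$$
\min(p_v,p_w)\le\kappa\sum_{u\notin\mathbb Rv}p_u .
$$

In particular, the walks of Theorem 1.1(a) are $1$-admissible.

### 2.2. Existence and conditioning of the solution

**Lemma 2.2.** *Let $0<\eta\le\frac12$. Equation (1) has a unique summable solution, namely the probability distribution*

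$$
X=\sum_{t\ge0}\eta(1+\eta)^{-t-1}\mathcal P^t(e_0\nu^T). \tag{4}
$$

*With respect to $\|\cdot\|_\Sigma$ we have $\|\mathcal L^{-1}\|\le1/\eta$. With respect to the Frobenius norm we have $\|\mathcal L\|\le5d$ and $\|\mathcal L^{-1}\|\le3d/\eta^2$.*

*Proof.* The map $\mathcal P$ does not increase $\|\cdot\|_\Sigma$, so the Neumann series gives the first claims.

The $t$-step transition matrix has row sums $1$ and at most $(2dt+1)^2$ nonzero entries per column. By Schur's test, $\mathcal P^t$ has norm at most $2dt+1$ with respect to the Frobenius norm. It remains to note that $\sum_t(2dt+1)(1+\eta)^{-t-1}=2d/\eta^2+1/\eta$. ∎

## 3. A Karpelevich region for infinitely many phases

The matrix $\varphi(z)$ is invertible on the unit circle. We show that it remains so in a region outside the circle that narrows only at finitely many roots of unity. An approximate null vector would give a function that is almost constant along the walk, and we exclude this in three stages.

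- There are only $d$ boundary phases, so on some long band of levels the walk must avoid all of them.
- Since $\mu_1\le0$, crossing that band upwards takes a long time.
- During that time the function must fluctuate more than it is allowed to.

The constants used below depend only on $d$ and $\kappa$:

$$
Q=10^5d^{13}\kappa,\quad H=\lceil48d^5Q\rceil,\quad D=250H^2,\quad\delta=\frac1{32HD},\quad\beta=\frac{\delta^2}{D^2}.
$$

### 3.1. The walk away from the boundary

Let $\xi_s$ be the continuous-time walk on $\mathbb Z^2$ that starts at $0$ and makes the step $u$ at rate $p_u$. The next lemma supplies the last two stages. The number $\alpha$ in it may be arbitrarily small, but the same $\alpha$ occurs in both parts.

**Lemma 3.1.** *Assume that the walk is $\kappa$-admissible and that $p_u>0$ for some $u$ with $u_1>0$. There are $t_0,\alpha>0$ and an integer $1\le r\le2d^2$ with the following properties.*

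*(i) Let $E\subseteq\mathbb Z^2$ be disjoint from $E+(r,0)$. With probability at least $\alpha$, we have $\xi_{t_0}\notin E$ and the level of $\xi_s$ stays in $[-H,H]$ for $s\le t_0$.*

*(ii) For every $\ell\ge H$ there is $\psi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\ell,\infty)$, such that*

$$
t_0\sum_up_u\big(\psi(s+u_1)-\psi(s)\big)\le H\alpha/\ell^2\qquad(s\in\mathbb R).
$$

*Proof.* Let $v$ be a most likely step with $v_1<0$, and $w$ a most likely step with $w_1>0$. There are at most $3d^2$ steps of each kind. Since $\mu_1\le0$,

$$
0<p_w\le3d^3p_v,\qquad\sum_up_u|u_1|\le6d^3p_v. \tag{5}
$$

If $v_2\ne0$, there is a step $w'\notin\mathbb Rv$ with

$$
p_{w'}\ge p_w/(27d^5\kappa). \tag{6}
$$

Indeed, we can take $w'=w$ unless $v,w$ is an opposite pair. In that case (6) follows from Definition 2.1, from (5), and from the fact that there are at most $9d^2$ steps.

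Put $t_0=Q/p_v$. The numbers $k_u$ of steps of type $u$ made by time $t_0$ are independent Poisson variables with means $t_0p_u$. Up to that time, the level is bounded in modulus by $|k|:=\sum_uk_u|u_1|$. By (5) and Markov's inequality,

$$
\Pr(|k|>24d^3Q)\le\tfrac14. \tag{7}
$$

Define an integer vector $\Delta$ as follows. If $v_2=0$, put $\Delta_v=1$. Otherwise put $\Delta_v=w'_2$ and $\Delta_{w'}=-v_2$. All other entries are zero. Then $\sum_u\Delta_uu=(\pm r,0)$ with $1\le r\le2d^2$.

At most one of the count vectors $k$ and $k+\Delta$ gives an endpoint in $E$, and each vector belongs to at most two such pairs. The probability in (i) is therefore at least

$$
\frac12\sum_{|k|,\,|k+\Delta|\le H}\min\{\Pr(k),\Pr(k+\Delta)\}. \tag{8}
$$

If $\chi$ is Poisson with mean $\lambda$, the total variation distance between $\chi$ and $\chi+1$ is $\frac12\mathbb E|1-\chi/\lambda|\le1/(2\sqrt\lambda)$. Hence, for $\lambda\ge16d^2$ and $|b|\le d$,

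$$
\sum_i\min\{\Pr(\chi=i),\Pr(\chi=i+b)\}\ge\tfrac78. \tag{9}
$$

This applies to $k_v$, whose mean is $Q$.

*Case 1: $v_2=0$, or $t_0p_{w'}\ge16d^2$.* Now (9) applies to every count changed by $\Delta$. By (7) and $H\ge24d^3Q+2d^2$, the quantity (8) is at least $\frac12((\frac78)^2-\frac14)\ge\frac14$. We take $\alpha=\frac14$.

Let $\psi$ be the $C^1$ function with $\psi''=4/\ell^2$ on $(0,\ell/2)$ and $\psi''=-4/\ell^2$ on $(\ell/2,\ell)$. It is nondecreasing. By Taylor's formula and (5), the left side of (ii) is at most

$$
t_0\mu_1\psi'(s)+\frac{2t_0}{\ell^2}\sum_up_uu_1^2\le\frac{12d^4Q}{\ell^2}\le\frac{H\alpha}{\ell^2}.
$$

*Case 2: $v_2\ne0$ and $t_0p_{w'}<16d^2$.* Put $y=\sqrt{p_v/p_w}$, so that $t_0p_w=Q/y^2$. From (6) we get $y\ge12d^3$ and $t_0p_{w'}\ge y^{-2}$.

In (8), keep only the terms with $\{k_{w'},k_{w'}-v_2\}=\{0,|v_2|\}$. Both of these values have probability at least $e^{-16d^2}y^{-2d}/d!$. By (7) and (9), the remaining counts contribute a factor of at least $\frac78-\frac14$. Thus (8) is at least

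$$
\frac{e^{-16d^2}y^{-2d}}{4\,d!}\ge y^{-12d^2}=:\alpha .
$$

Next,

$$
\sum_up_u(y^{u_1/d}-1)\le3d^2p_wy-p_v(1-y^{-1/d})\le\frac{p_v}{4d}-\frac{p_v}{2d}<0 .
$$

It follows that the function $\psi_0(s)=\min\{1,(y^{s/d}-1)/(y^{\ell/d}-1)\}$ satisfies $\sum_up_u(\psi_0(s+u_1)-\psi_0(s))\le0$.

Take $\psi=\max(0,\psi_0)$, so that $0\le\psi-\psi_0\le2y^{-\ell/d}$. By (5), the left side of (ii) is at most $12d^3Q\,y^{-\ell/d}$. Since $\ell\ge24d^3$ and $y\ge e^2$,

$$
y^{-\ell/d}\le\alpha\,y^{-\ell/(2d)}\le\alpha\,e^{-\ell/d}\le\alpha\,d^2/\ell^2 .
$$

This proves (ii). ∎

### 3.2. The resolvent estimate

Define

$$
\omega(\theta)=\min_{1\le q\le D}\langle q\theta\rangle .
$$

By Dirichlet's approximation theorem, $\omega(\theta)\le2\pi/D$.

**Theorem 3.2.** *Let the walk be $\kappa$-admissible and let $\eta>0$. If $z=e^{\sigma+i\theta}$ with $0\le\sigma\le\beta\,\omega(\theta)$, then $\varphi(z)$ is invertible and*

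$$
\|\varphi(z)^{-1}\|_\infty\le\frac1{\beta\eta}.
$$

*Proof.* Let $c_0$ be the space of sequences tending to zero. It suffices to prove

$$
\|\varphi(z)g\|_\infty\ge\beta\eta\,\|g\|_\infty\qquad(g\in c_0). \tag{10}
$$

Indeed, $\varphi(e^{i\theta})$ is invertible on $c_0$ by the Neumann series, and the uniform bound (10) preserves invertibility as $\sigma$ increases. By duality, the inverse acts with the same norm on row vectors in $\ell^1$ and on column vectors in $\ell^\infty$.

If $\omega:=\omega(\theta)=0$, then $\sigma=0$ and (10) is clear, so assume $\omega>0$. Mixing $p$ with a small multiple of the uniform law on $\{(1,0),(-1,0)\}$ preserves $\kappa$-admissibility, and (10) passes to the limit. We may therefore assume that Lemma 3.1 applies.

Suppose that (10) fails. After scaling, there is $g$ with $g_{j_*}=\|g\|_\infty=1$ and $\|\varphi(z)g\|_\infty<\beta\eta$. Put

$$
f(n,j)=z^ng_j,\qquad W=1/\omega,\qquad\ell=W/(12H).
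$$

Since $W\ge D/(2\pi)$, we have $\ell>3H$.

*Step 1: a band of levels where $f$ is far from $1$ on the boundary.* Choose $q\le D$ with $\langle q\theta\rangle=\omega$. For integers $1\le k\le W$ we have $\langle qk\theta\rangle=k\omega$, and hence $\langle k\theta\rangle\ge k\omega/D$.

Suppose that $|f-1|\le2\delta$ at both $(n,j)$ and $(n+k,j)$, where $0\le n<n+k\le W$. By (3),

$$
4\delta\ge|f(n,j)|\,|z^k-1|\ge\frac{k\omega}{4D},
$$

so $k\le W/(2H)$. For each phase $j$, the levels in $[0,W]$ where $|f-1|\le2\delta$ thus lie in an interval of length $W/(2H)$.

Remove these intervals from $(0,W)$ for the phases $j<d$. What is left has length at least $W/2$ and at most $d+1\le2H$ components. It therefore contains an interval $\mathcal I=(a-\ell,a+2\ell)$, and

$$
|f-1|>2\delta\quad\text{on}\quad\mathcal F=\{(n,j):n\in\mathcal I,\ j<d\}. \tag{11}
$$

*Step 2: $f$ is almost constant along the walk.* Let $\Xi_s$ be the chain on $\mathbb Z\times\mathbb N$ that starts at $(0,j_*)$ and jumps at rate $1$ with law $p^{(d,\min(j,d))}$. We kill it at an independent exponential time $\zeta$ of rate $\eta$. All functions take the value $0$ after killing.

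The generator $\mathcal A$ of this chain satisfies $\mathcal Af(n,j)=-z^n(\varphi(z)g)_j$. On the levels $n\le2W$ we have $|z^n|\le e^{2\beta}$, and so

$$
|f|^2\le1+5\beta,\qquad|\mathcal Af|\le2\beta\eta .
$$

Let $\tau$ be the first time the chain is killed, enters $\mathcal F$, or reaches a level $\ge W$. By Dynkin's formula,

$$
Y_s:=f(\Xi_{s\wedge\tau})=1+\mathcal M_s+\mathcal V_s,\qquad\mathcal V_s=\int_0^{s\wedge\tau}\mathcal Af(\Xi_t)\,dt,
$$

where $\mathcal M$ is a martingale with $\mathcal M_0=0$. It is bounded in $L^2$, because $Y$ is bounded and $|\mathcal V_s|\le2\beta\eta\zeta$.

For a stopping time $T\le\tau$, optional stopping gives $|\mathbb EY_T-1|\le2\beta$. Hence

$$
\mathbb E|Y_T-1|^2=\mathbb E|Y_T|^2-1-2\operatorname{Re}(\mathbb EY_T-1)\le9\beta. \tag{12}
$$

Since $\mathbb E\zeta^2=2/\eta^2$, it follows that $\mathbb E|\mathcal M_\tau|^2\le18\beta+16\beta^2\le19\beta$. By orthogonality of martingale increments,

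$$
\int_0^\infty\mathbb E|\mathcal M_{s+t_0}-\mathcal M_s|^2\,ds\le19\beta t_0 .
$$

Moreover $|\mathcal V_{s+t_0}-\mathcal V_s|^2\le4\beta^2\eta^2t_0\,\zeta\,\mathbf 1_{s<\zeta}$, so the same integral for $\mathcal V$ is at most $8\beta^2t_0$. Together these give

$$
\int_0^\infty\mathbb E|Y_{s+t_0}-Y_s|^2\,ds\le40\beta t_0. \tag{13}
$$

*Step 3: crossing the band takes a long time.* Let $\tau'$ be the smaller of $\tau$ and the first time that $|Y_s-1|>\delta$. By (12), the event $|Y_{\tau'}-1|>\delta$ has probability at most $9\beta/\delta^2\le\frac12$. Outside this event $\tau'=\tau$, and the chain is then neither killed nor, by (11), in $\mathcal F$. So $\Xi_{\tau'}$ has level $\ge W$ with probability at least $\frac12$.

Let $\mathcal I'=[a-d,a+\ell+d]$, and let $\mathcal T$ be the expected time spent at levels in $\mathcal I'$ before $\tau'$. Put $\Psi(n,j)=\psi(n-a)$, with $\psi$ from Lemma 3.1(ii). Then $\Psi(\Xi_0)=0$ and $\mathbb E\Psi(\Xi_{\tau'})\ge\frac12$.

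At levels outside $\mathcal I'$ no jump changes $\Psi$, so $\mathcal A\Psi\le0$ there. A state visited before $\tau'$ with level in $\mathcal I'$ has phase $j\ge d$, so $\mathcal A\Psi\le H\alpha/(t_0\ell^2)$ at such a state. Dynkin's formula yields

$$
\mathcal T\ge\frac{t_0\ell^2}{2H\alpha}=\frac{t_0W^2}{288H^3\alpha}. \tag{14}
$$

*Step 4: $f$ fluctuates inside the band.* Condition on the past at a time $s<\tau'$ at which $\Xi_s=x$ has level in $\mathcal I'$. Then $|f(x)-1|\le\delta$. Let

$$
E=\{e\in\mathbb Z^2:\ x+e\in\mathbb Z\times\mathbb N,\ |f(x+e)-f(x)|<\delta\omega\}.
$$

If both $e$ and $e+(r,0)$ were in $E$, then (3) and $r\le D$ would give

$$
2\delta\omega>|f(x+e)|\,|z^r-1|\ge\omega/4,
$$

which is false. Thus Lemma 3.1(i) applies to $E$.

After time $s$, the chain moves as $x+\xi$ until it is killed or reaches a phase $j<d$. On the event in Lemma 3.1(i), the level of $x+\xi$ stays in $\mathcal I$ for a time $t_0$, since $d+H<\ell$. On this event there are three possibilities within that time.

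- The chain is killed before entering $\mathcal F$. Then $Y_{s+t_0}=0$.
- The chain enters $\mathcal F$. Then $|Y_{s+t_0}-1|>2\delta$.
- Neither happens. Then $Y_{s+t_0}=f(x+\xi_{t_0})$ with $\xi_{t_0}\notin E$.

In each case $|Y_{s+t_0}-Y_s|\ge\delta\omega$. Taking expectations, integrating over $s$ and using (13), we obtain $\alpha\delta^2\omega^2\,\mathcal T\le40\beta t_0$. That is,

$$
\mathcal T\le\frac{40\,t_0W^2}{D^2\alpha}.
$$

Since $D^2=62500H^4>40\cdot288H^3$, this contradicts (14). ∎

## 4. Rational Krylov methods with universal poles

Throughout this section the walk is $\kappa$-admissible and $0<\varepsilon,\eta\le\frac12$.

### 4.1. The poles and the rank bound

Let $\Theta$ be the set of arguments of the roots of unity of order at most $D$, and put $h(\theta)=\operatorname{dist}(\theta,\Theta)$. Note that $h(\theta)\le\omega(\theta)$. With $\sigma_0=\eta/(4d)$, consider the contour

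$$
\Gamma:\quad z=\exp\big(\max\{\sigma_0,\beta h(\theta)\}+i\theta\big),\qquad0\le\theta\le2\pi .
$$

Along $\Gamma$ we have $|dz/z|\le2\,d\theta$. Let $\Omega$ be the closed region between the unit circle and $\Gamma$.

For $1\le|z|\le e^{\sigma_0}$ we have $\|A^{(d)}(z)\|_\infty\le1+\eta/2$, and so $\|\varphi(z)^{-1}\|_\infty\le2/\eta$. Together with Theorem 3.2, this shows that $\varphi(z)^{-1}$ is holomorphic near $\Omega$, with

$$
\|\varphi(z)^{-1}\|_\infty\le1/(\beta\eta)\qquad(z\in\Omega). \tag{15}
$$

Let $\lambda_1,\dots,\lambda_K$ list the points

$$
(1-2^{-l})e^{i\phi},\qquad\phi\in\Theta\cap[0,2\pi),\quad1\le l\le\lceil\log_2(1/\sigma_0)\rceil,
$$

each repeated $m$ times. Define

$$
b_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z},\qquad B(z)=\prod_{k=1}^Kb_{\lambda_k}(z).
$$

**Lemma 4.1.** *We have $\|B\|_{\mathcal W}\le1+\pi K$, and $|1/B(z)|\le e^{-m\beta/32}$ on $\Gamma$.*

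*Proof.* The mean of $|B'|$ on the unit circle is $K$. The first claim then follows by applying to $B'$ Hardy's inequality $\sum_{n\ge0}|g_n|/(n+1)\le\pi\|g\|_{H^1}$ [10, Chapter 3].

Let $z=e^{\sigma+i\theta}\in\Gamma$ and $\rho=\max\{\sigma_0,h(\theta)\}$, so that $\beta\rho\le\sigma\le\rho<1$. Choose $\lambda$ with $\phi$ nearest to $\theta$ and $\rho/2<2^{-l}\le\rho$. Then $|z-\lambda|\le4\rho$, and

$$
\frac1{|b_\lambda(z)|^2}=1-\frac{(|z|^2-1)(1-|\lambda|^2)}{|z-\lambda|^2}\le1-\frac\beta{16}.
$$

This factor occurs $m$ times in $1/B$. The others have modulus at most $1$. ∎

We now fix $m=\lceil C\beta^{-1}\log(H/(\varepsilon\eta))\rceil$, with $C$ so large that

$$
64d\,(1+\pi K)\,\beta^{-1}\eta^{-2}e^{-m\beta/32}\le\varepsilon. \tag{16}
$$

This is possible because $K\le D^2m\lceil\log_2(4d/\eta)\rceil$, while $D$ and $1/\beta$ are polynomial in $H$. With this choice,

$$
K\le(2d\kappa)^C\log\frac1\eta\,\log\frac1{\varepsilon\eta}. \tag{17}
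$$

Let the columns of $V$ be an orthonormal basis of the rational Krylov space of the shift

$$
\prod_{k=1}^K(I-\bar\lambda_kZ)^{-1}\operatorname{span}\{e_0,Ze_0,\dots,Z^{K-1}e_0\}.
$$

This space depends only on $d,\kappa,\varepsilon,\eta$.

If we identify sequences with power series in the Hardy space $H^2$, it is the orthogonal complement of $BH^2$. The orthogonal projection on $BH^2$ is $g\mapsto B\,[g/B]_+$, where $[\cdot]_+$ keeps the nonnegative powers of $z$ [13].

**Theorem 4.2.** *For every $\kappa$-admissible walk and every probability vector $\nu$, the solution of (1) satisfies $\|X-VV^*X\|_\Sigma\le\varepsilon$. In particular, $\operatorname{rank}_\varepsilon X$ is bounded by the right side of (17).*

*Proof.* Let $F(z)=\sum_nz^ne_n^TX$, a row vector in $\ell^1$. By (1) and (2), on the unit circle

$$
F(z)\varphi(z)=\eta\nu^T+\sum_{n<d}z^ne_n^TX\big(A^{(n)}(z)-A^{(d)}(z)\big).
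$$

The right side is a Laurent polynomial. On $\Omega$ we have $|z|^d\le e^{1/8}$, so its $\ell^1$ norm there is at most $4$. By (15), $F$ extends holomorphically to $\Omega$, with $\|F(z)\|_1\le4/(\beta\eta)$.

The function $1/B$ is holomorphic for $|z|\ge1$. For $n\ge0$, the $n$-th Fourier coefficient of $F/B$ is therefore

$$
\gamma_n=\frac1{2\pi i}\int_\Gamma\frac{F(z)}{B(z)}\frac{dz}{z^{n+1}},\qquad\text{and}\qquad\|\gamma_n\|_1\le\frac8{\beta\eta}\,e^{-m\beta/32}e^{-n\sigma_0}.
$$

The generating function of $X-VV^*X$ is $B(z)\sum_{n\ge0}\gamma_nz^n$. Hence

$$
\|X-VV^*X\|_\Sigma\le\|B\|_{\mathcal W}\sum_{n\ge0}\|\gamma_n\|_1 .
$$

Since $\sum_ne^{-n\sigma_0}\le8d/\eta$, the claim follows from Lemma 4.1 and (16). ∎

The case $\kappa=1$ is Theorem 1.1(a).

### 4.2. ADI for the Stein equation in $\ell^\infty$

Suppose here that $A_a=0$ for $|a|>1$. Let $G$ be the minimal nonnegative solution of the discounted quadratic equation

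$$
A_{-1}+A_0G+A_1G^2=(1+\eta)G .
$$

It is the limit of the fixed point iteration started from $0$, so $\|G\|_\infty\le1/(1+\eta)$. Put

$$
U=(1+\eta)I-A_0-A_1G,\qquad M=U^{-1}A_1,\qquad R=A_1U^{-1}.
$$

The inverse of $U$ exists and is nonnegative by the Neumann series. The matrix $R$ is the rate matrix of the matrix-geometric method.

Linearizing the quadratic equation at $G$ gives a Stein equation $Y-MYG=E$. The ADI iteration for it starts from $Y_0=0$ and reads

$$
Y_k=b_{\lambda_k}(M)\,Y_{k-1}\,b_{\bar\lambda_k}(G)+(1-|\lambda_k|^2)(I-\bar\lambda_kM)^{-1}E\,(I-\lambda_kG)^{-1}.
$$

**Corollary 4.3.** *Let the walk be $\kappa$-admissible, with $A_a=0$ for $|a|>1$. Every nonzero point $\lambda$ of the spectrum of $R$ on $\ell^\infty$ satisfies $|\lambda|<e^{-\beta\omega(\arg\lambda)}$. For every $E$ with $\|E\|_\infty<\infty$,*

$$
\|Y-Y_K\|_\infty\le\varepsilon\|Y\|_\infty .
$$

*Proof.* Since $UG=A_{-1}$,

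$$
\varphi(z)=U(I-zM)(I-G/z)=(I-zR)\,U(I-G/z).
$$

The vector $g=U(I-G)\mathbf 1=\eta\mathbf 1+A_1(I-G)\mathbf 1$ has entries in $[\eta,2]$. It satisfies $Rg=g-\eta\mathbf 1\le(1-\eta/2)g$. Hence the nonnegative matrix $R$ has spectral radius less than $1$, and so does the similar matrix $M$. The claim on the spectrum now follows from the factorization and Theorem 3.2.

The solution $Y$ is a fixed point of every ADI step, and the list of the $\lambda_k$ is closed under conjugation. Therefore $Y-Y_K=B(M)YB(G)$, and $B(1/z)=1/B(z)$. Expanding in power series on the unit circle and then moving the contour gives

$$
B(M)=\frac1{2\pi i}\int_\Gamma\frac{(I-zM)^{-1}}{B(z)}\frac{dz}z .
$$

On $\Omega$, the matrix $(I-zM)^{-1}=(I-G/z)\varphi(z)^{-1}U$ has norm at most $6/(\beta\eta)$. Thus $\|B(M)\|_\infty\le12(\beta\eta)^{-1}e^{-m\beta/32}$. Finally $\|B(G)\|_\infty\le\|B\|_{\mathcal W}$, and (16) completes the proof. ∎

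For comparison, the simple random walk has $\|M\|_\infty=\|G\|_\infty=1-O(\sqrt\eta)$. The disc estimate of [19] then needs at least of order $\eta^{-1/2}$ steps, in place of (17).

### 4.3. A minimal residual method

The infinite matrix $V$ need not be formed. Put $s_k=\sqrt{1-|\lambda_k|^2}$, and take the Takenaka–Malmquist basis [13]

$$
\frac{s_k}{1-\bar\lambda_kz}\prod_{i<k}b_{\lambda_i}(z),\qquad k=1,\dots,K.
$$

Then $Z^TV=VS$ and $e_n^TV=c^TS^n$, where $S$ is upper triangular and

$$
c_k=s_k\prod_{i<k}(-\lambda_i),\qquad S_{kk}=\bar\lambda_k,\qquad S_{ik}=s_is_k\prod_{i<l<k}(-\lambda_l)\quad(i<k). \tag{18}
$$

We count the evaluation of a square root or of a root of unity as one operation.

**Theorem 4.4.** *Let the walk be $\kappa$-admissible and let $\nu=e_0$. With $(2d\kappa)^C\log^7(1/\eta)$ arithmetic operations one can compute a representation of a matrix $\widetilde X$ such that $\|X-\widetilde X\|_\Sigma\le\eta$. Any entry of $\widetilde X$, or its sum over any rectangle, can be evaluated within the same bound.*

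*Proof.* *Accuracy.* Put $J=\lceil\log_2(100d/\eta^2)\rceil$ and $N=2d(2^J+1)$. Construct $V$ for $\varepsilon=\eta^3/(100d^2N)$, so that $K\le(2d\kappa)^C\log^2(1/\eta)$. By (4), the mass of $X$ outside $[0,N)^2$ is at most $(1+\eta)^{-N/d}\le\varepsilon$.

Let $\widehat X=VY$ minimize $\|\mathcal L(VY)-\eta e_0e_0^T\|_F$ among all $Y$ supported in the first $N$ columns. By Theorem 4.2, $X$ is within Frobenius distance $2\varepsilon$ of this trial space. Lemma 2.2 then gives

$$
\|X-\widehat X\|_F\le30d^2\eta^{-2}\varepsilon .
$$

Let $\widetilde X$ equal $\widehat X$ on $[0,N)^2$ and vanish elsewhere. By the Cauchy–Schwarz inequality,

$$
\|X-\widetilde X\|_\Sigma\le N\|X-\widehat X\|_F+\varepsilon\le\eta .
$$

*The normal equations.* Group the columns of $Y$, $2d$ at a time, into vectors $y_0,\dots,y_{2^J}\in\mathbb C^{2dK}$. The operator $\mathcal L$ moves columns by at most $d$, and it acts in the same way on all columns $j\ge d$. The normal matrix is therefore Hermitian positive definite and block tridiagonal.

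Apart from those involving $y_0$, its diagonal blocks all equal one matrix $T_0$, and its superdiagonal blocks all equal one matrix $T_1$. The right side is supported in block $0$.

To assemble these blocks we need $V^*F^*F'V$, where $F,F'$ range over $I$ and the left factors in (2). Each product $F^*F'$ differs from a shift, or from zero, only in a corner of size $3d$. Since $V^*Z_{-a}V=S^a$ for $a\ge0$, all these matrices are obtained from (18).

*Cyclic reduction.* Eliminate $y_0$. This changes only the diagonal block $\widehat T$ and the right side belonging to $y_1$. Next eliminate $y_2,y_4,\dots,y_{2^J}$. The remaining system has the same form and the same right side, with the simultaneous updates

$$
\begin{aligned}
\widehat T&\leftarrow\widehat T-T_1T_0^{-1}T_1^*,\\
T_0&\leftarrow T_0-T_1T_0^{-1}T_1^*-T_1^*T_0^{-1}T_1,\\
T_1&\leftarrow-T_1T_0^{-1}T_1 .
\end{aligned}
$$

Schur complements of a positive definite matrix are positive definite, so there is no breakdown. After $J$ stages only $y_1$ is left, and it determines $y_0$. The cost is $O(J(dK)^3)$.

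*Evaluation.* Put $y_{2^J+1}=0$. A block eliminated at stage $i=0,\dots,J-1$ is given, with the matrices of that stage, by

$$
y_k=-T_0^{-1}\big(T_1^*y_{k-2^i}+T_1y_{k+2^i}\big).
$$

Any block is thus recovered by $J$ bisections.

For $k\equiv1\pmod{2^i}$, the sum $y_k+\dots+y_{k+2^i-1}$ is a linear function of $y_k$ and $y_{k+2^i}$ that does not depend on $k$. Its matrix is updated from $i$ to $i+1$ with $O(1)$ products, and any range of blocks splits into $O(J)$ such sums. Finally, the rows $c^TS^n$ and their sums over an interval are computed by repeated squaring. ∎

**Remark 4.5.** By Lemma 2.2, every matrix inverted above has its eigenvalues in $[\eta^4/(9d^2),25d^2]$. Each of the $O(J)$ stages therefore amplifies small errors by at most $(2dK/\eta)^C$. A working precision of $O(\log^2(2d\kappa/\eta))$ bits is sufficient.

**Corollary 4.6.** *Let the walk be $\kappa$-admissible, irreducible, aperiodic and positive recurrent, with stationary distribution $\pi$. Let $t\ge1$ be an integer with $\|\mathcal P^t(e_0e_0^T)-\pi\|_\Sigma\le\varepsilon$. Then*

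$$
\operatorname{rank}_{4\varepsilon}\pi\le(2d\kappa)^C\log^2(t/\varepsilon).
$$

*Given $t$, such an approximation can be computed in $(2d\kappa)^C\log^7(t/\varepsilon)$ operations.*

*Proof.* Take $\nu=e_0$ and $\eta=\varepsilon/t$. The first $t$ terms of (4) have total weight at most $\varepsilon$, and all later iterates are within $\varepsilon$ of $\pi$. Hence $\|X-\pi\|_\Sigma\le3\varepsilon$. Now apply Theorem 4.4, whose output has rank at most $K$. ∎

## 5. Lower bounds

In both examples the bulk law is used at every state, and a step that would leave $\mathbb N^2$ is suppressed.

### 5.1. Walks with an opposite pair

*Proof of Theorem 1.1(b).* Let $v,w\in\mathcal S$ be an opposite pair with $v_1>0$. Put $p_v=|w_1|/(v_1+|w_1|)$ and $p_w=1-p_v$. Then $\mu_1=0$ and $p_vv_1\ge\frac12$.

Take $\nu=e_{j_0}$. The walk stays on the line through $(0,j_0)$ with direction $v$. So $X$ has at most one nonzero entry in each row and column, and these entries are its nonzero singular values.

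For the first $\lfloor j_0/d\rfloor$ steps, the level moves as the walk $P_1$ on $\mathbb N$ with steps $v_1,w_1$. Let $x$ be the equilibrium of this one-dimensional walk restarted at $0$. For $g$ of polynomial growth with $g(0)=0$,

$$
x^T(P_1g-g)=\eta\,x^Tg .
$$

For $g(n)=n^2$ we have $P_1g-g\le3d^2$. Hence the mean of $x$ is at most $d\sqrt{3/\eta}$.

For $g(n)=\max(n-n_0,0)$, the function $P_1g-g$ is nonnegative, and it is at least $\frac12$ at $n_0$. Hence $x_{n_0}\le2d\sqrt{3\eta}$ for every $n_0$. If $j_0$ is large enough, it follows from (4) that all entries of $X$ are at most $4d\sqrt\eta$.

The norm $\|\cdot\|_\Sigma$ dominates the nuclear norm. Any $\widetilde X$ of rank $k$ therefore satisfies

$$
\|X-\widetilde X\|_\Sigma\ge\sum_{i>k}\sigma_i(X)\ge1-4dk\sqrt\eta .
$$

The right side exceeds $\frac12$ when $k<1/(8d\sqrt\eta)$. ∎

**Remark 5.1.** Mix the law above with the step $(-1,0)$, taken with probability $\eta/8$. The new walk is $(4/\eta)$-admissible, and by Lemma 2.2 its solution is within $\frac14$ of $X$. Its rank at accuracy $\frac14$ is thus at least $1/(8d\sqrt\eta)$. So some power of $\kappa$ is necessary in Theorem 4.2.

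### 5.2. The simple random walk

*Proof of Theorem 1.1(c).* For this walk, (1) is the Lyapunov equation

$$
\eta X+AX+XA=\eta e_0e_0^T,\qquad A=\tfrac14(2I-Z-Z^T-e_0e_0^T).
$$

The generalized eigenvectors of $A$ are $(\cos((n+\frac12)\phi))_n$, with eigenvalues $\sin^2(\phi/2)$. The spectral measure of the cyclic vector $e_0$ thus has density $\varrho(\lambda)=\frac2\pi\sqrt{(1-\lambda)/\lambda}$ on $(0,1)$. Consequently $X$ is unitarily equivalent to the integral operator on $L^2(0,1)$ with kernel

$$
\frac{\eta\sqrt{\varrho(\lambda)\varrho(\lambda')}}{\lambda+\lambda'+\eta}.
$$

Restrict it to $\lambda=\eta(e^s-\frac12)$ with $0\le s\le L:=\frac12\log(1/\eta)$. On this range $\varrho\ge\eta^{-1/4}/\pi$. On $L^2(0,L)$ the kernel becomes

$$
\frac{\eta\sqrt{\varrho(\lambda)\varrho(\lambda')}}{2\cosh((s-s')/2)}.
$$

The Fourier transform of $1/(2\cosh(s/2))$ is $\pi/\cosh(\pi t)\ge\pi e^{-\pi|t|}$.

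Let $g$ lie in the span of $\sin(\pi ls/L)$, $1\le l\le k$, extended by zero outside $[0,L]$. Then $\|g'\|_2\le(\pi k/L)\|g\|_2$, so the mean of $|t|$ with weight $|\hat g(t)|^2$ is at most $\pi k/L$. By Jensen's inequality,

$$
\iint\frac{g(s)\overline{g(s')}}{2\cosh((s-s')/2)}\,ds\,ds'\ge\pi e^{-\pi^2k/L}\|g\|_2^2 .
$$

The min-max principle, applied to the $k$-dimensional space of functions $g/\sqrt\varrho$, gives

$$
\sigma_k(X)\ge\eta^{3/4}e^{-\pi^2k/L}.
$$

For $k=\operatorname{rank}_\varepsilon X+1$ we have $\sigma_k(X)\le\varepsilon$. Since $\varepsilon\le\eta$, it follows that

$$
k\ge\frac L{\pi^2}\log\frac{\eta^{3/4}}\varepsilon\ge\frac1{16\pi^2}\log\frac1\eta\,\log\frac1{\varepsilon\eta}.\qquad∎
$$

## 6. Conclusions

For quarter-plane walks with bounded jumps and $\mu_1\le0$, the set of interior steps decides whether the solutions of (1) have uniformly polylogarithmic rank. The only obstruction is an opposite pair. In its absence, one set of poles serves all transition probabilities and all boundary rules. The resulting rank has the optimal order in $\varepsilon$ and $\eta$ when $\varepsilon\le\eta$.

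The constants in the proofs are polynomial in $d$ and $\kappa$ but very large. The results are therefore statements about structure and complexity, and no numerical experiments are reported. Corollary 4.3 concerns the linearization at the solution of the discounted equation, and not the intermediate Newton iterates.

Theorem 1.1(b) excludes low-rank representations when opposite pairs dominate. It leaves open whether another format allows those walks to be solved at polylogarithmic cost.
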